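# A Short Proof of the Regret Bound for Controlled Variance Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled Variance Pricing lets a seller learn an unknown demand curve by keeping the sample variance of the first $t$ prices at least of order $t^{\alpha-1}$. Den Boer and Zwart bounded its regret by $O(T^\alpha+T^{1-\alpha}\log T)$ for $\alpha>1/2$, using consistency theory for quasi-likelihood estimators. We give a short, self-contained proof for the same class of demand models. The main idea is to replace the weight function in the estimating equation by a polynomial and to absorb the error in the drift. What remains is a finite number of least squares noise terms. One inequality then shows both that the estimate exists and that it is accurate. The proof uses only second moments and works for every $\alpha\in(0,1)$, so $\alpha=1/2$ gives regret $O(\sqrt T\log T)$.

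*Key words:* dynamic pricing; quasi-likelihood estimation; regret; polynomial approximation

## 1. Introduction

A seller who does not know how demand responds to price must learn this from sales, which requires varying the price. Controlled Variance Pricing (CVP), due to den Boer and Zwart (2014a), enforces a minimum amount of variation. It charges the price that looks best under the current estimates, except when the past prices would then be too concentrated. In that case it stays outside a small interval around their mean.

The main theorem on CVP bounds the regret by $O(T^\alpha+T^{1-\alpha}\log T)$, where $\alpha\in(1/2,1)$ sets the amount of variation. The difficulty is statistical. The estimate solves an equation in which the noise is multiplied by weights that depend on the estimate itself. The quasi-likelihood need not be concave, the prices depend on earlier noise, and the noise may have heavy tails.

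We deal with all of this in one step. Write the weight function as a polynomial plus a function with a small Lipschitz constant. For the polynomial, the unknown parameter factors out of the noise sums. The variation of the remainder contributes one more term of the same kind, plus a bias that is at most half the drift. This gives a bound on the score that is uniform over bounded sets of parameters (Proposition 2), and the rest is calculus.

**Earlier analyses of CVP.** We follow the manuscript version of den Boer and Zwart (2014a), abbreviated DZ, and refer to its numbering. DZ take two facts from Chang (1999): strong consistency, and integrability of the last time at which no solution lies near the true parameter. They then linearize the score, control its Jacobian by a strong law, analyze a weighted regression, and apply the implicit function theorem. Den Boer and Zwart (2014b) report errors in Chang (1999) and develop the estimation theory from first principles, again through last-time random variables.

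**Linear and canonical models.** Short arguments are known when the weights are constant. Lai and Wei (1982) treat least squares with adaptive design, and Chen et al. (1999) study canonical links. Keskin and Zeevi (2014) obtain regret $O(\sqrt T\log T)$ for linear demand. Walton and Zhang (2020) obtain that order almost surely for a randomized policy with an unweighted estimating equation. In these settings the noise part of the score does not depend on the parameter, so the difficulty above is absent.

**Borrowed ideas.** Proposition 1 is essentially Proposition 2 and Lemma 1 of DZ. Lemma 1 is the recursion of Lai and Wei (1982), taken in expectation as in DZ. Finding a root inside a sphere on which the score points inward is classical (Aitchison and Silvey 1958). Offsetting noise against a negative quadratic term is familiar from least squares theory (e.g. Liang et al. 2015). The step from estimates to prices is the quadratic growth argument of perturbation analysis (Bonnans and Shapiro 2000). We prove each of these steps in the form needed. To our knowledge, the polynomial reduction in Proposition 2 has not been used for this problem before.

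Beyond calculus, linear algebra and conditional expectation, the proof uses only the Weierstrass approximation theorem. It needs no consistency theorem, last-time variable, strong law, Jacobian of the score or implicit function theorem. It also removes the restriction $\alpha>1/2$ and the assumption of a moment of order above two.

Section 2 sets out the model. Section 3 describes the policy, states the results and discusses them, and Section 4 concludes. All proofs are in the Appendix, where Sections 5.1–5.5 form the complete proof of the regret bound.

## 2. Model and Notation

In period $t$ the seller picks a price $p_t\in\mathcal P=[p_l,p_h]$, where $0<p_l<p_h$, and observes a demand $d_t$. Let $\mathcal F_t$ be the history through period $t$, so that $p_t$ is $\mathcal F_{t-1}$-measurable. We assume

$$
E[d_t\mid\mathcal F_{t-1}]=h(z_t),\qquad \operatorname{Var}[d_t\mid\mathcal F_{t-1}]=\sigma^2v(h(z_t)),\qquad z_t=a^{(0)}_0+a^{(0)}_1p_t. \tag{1}
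$$

The functions $h:[0,\infty)\to[0,\infty)$ and $v:[0,\infty)\to(0,\infty)$ are known and of class $C^2$, and the derivative $\dot h$ is positive. The parameters $\sigma>0$ and $a^{(0)}=(a^{(0)}_0,a^{(0)}_1)$ are unknown, with $a^{(0)}_0>0>a^{(0)}_1$.

The expected revenue under parameter $a$ is $r(p,a)=p\,h(a_0+a_1p)$. We assume it is defined on $\mathcal P$ for all $a$ near $a^{(0)}$, which means $a^{(0)}_0+a^{(0)}_1p_h>0$. We also assume that $r(p):=r(p,a^{(0)})$ has a unique maximizer $p_{\rm opt}$ on $\mathcal P$, with $p_l<p_{\rm opt}<p_h$ and $r''(p_{\rm opt})<0$. The regret of a policy $\psi$ is

$$
\operatorname{Regret}(T,\psi)=E\sum_{t=1}^T\big(r(p_{\rm opt})-r(p_t)\big).
$$

**Notation.** Let $x_i=(1,p_i)^\top$, and put

$$
\bar p_t=\frac1t\sum_{i=1}^tp_i,\qquad V_t=\sum_{i=1}^t(p_i-\bar p_t)^2,\qquad P_t=\sum_{i=1}^tx_ix_i^\top .
$$

For $u=(u_0,u_1)^\top$, we write $\|u\|$ for the Euclidean norm and $\|u\|_t^2=u^\top P_tu=\sum_{i\le t}(x_i^\top u)^2$. Constants, including those in $O(\cdot)$, are deterministic. They may depend on the model and the policy, but not on $t$ or $T$.

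### 2.1. Discussion of Model Assumptions

These assumptions follow from those of DZ. They list the weak inequality $a^{(0)}_0+a^{(0)}_1p_h\ge0$, but they also maximize $r(\cdot,a)$ for all $a$ in a neighborhood of $a^{(0)}$, which requires the strict one.

We do not need their higher moment condition. Since $\mathcal P$ is compact, (1) gives a constant $B>0$ such that $e_t=d_t-h(z_t)$ satisfies

$$
E[e_t\mid\mathcal F_{t-1}]=0,\qquad E[e_t^2\mid\mathcal F_{t-1}]\le B^2. \tag{2}
$$

This is all we use about the noise.

### 2.2. Estimating the Unknown Parameters

Define the weight function $g=\dot h/(v\circ h)$, which is positive and of class $C^1$. The maximum quasi-likelihood estimate $\hat a_t$ solves

$$
\ell_t(a):=\sum_{i=1}^t g(x_i^\top a)\big(d_i-h(x_i^\top a)\big)x_i=0. \tag{3}
$$

DZ speak of *the* solution of (3), and their proofs take it to be a solution close to $a^{(0)}$. If there are several solutions, the policy needs a rule for choosing one. We allow any measurable rule with the following property.

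**(S)** *There are constants $0<\rho\le R$ such that, whenever (3) has a solution within distance $\rho$ of $a^{(0)}$, the chosen solution is within distance $R$ of $a^{(0)}$.*

This holds with $R=\rho$ if the solution is unique, or if one takes the solution nearest to $a^{(0)}$. It holds with $R=2\|a^{(0)}\|+\rho$ if one takes a solution of smallest norm, a rule that requires no knowledge of $a^{(0)}$. Section 3.3.2 shows that the regret bound is false if the choice is left arbitrary.

Property (S) is preserved when $\rho$ is decreased. We therefore fix $\rho$ so small that $a_0>0>a_1$ and $a_0+a_1p_h>0$ whenever $\|a-a^{(0)}\|\le\rho$.

## 3. Controlled Variance Pricing

### 3.1. The Policy

The taboo interval at time $t$ is

$$
TI(t)=(\bar p_t-w_t,\ \bar p_t+w_t),\qquad w_t=\sqrt{c\,\big((t+1)^\alpha-t^\alpha\big)\frac{t+1}{t}}. \tag{4}
$$

**Initialization.** Fix distinct $p_1,p_2\in\mathcal P$, an exponent $\alpha\in(0,1)$, and a constant $c$ with $0<c<2^{-\alpha}(p_1-p_2)^2\min\{1,(3\alpha)^{-1}\}$. Then repeat the following steps for $t\ge2$.

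**Step 1: Estimation.** Compute $\hat a_t$ from (3). Call it *valid* if it exists, has positive intercept and negative slope, and satisfies $(1,p)\hat a_t\ge0$ for all $p\in\mathcal P$.

**Step 2: Pricing.**

- If there is no valid estimate, charge the *fallback price*: whichever of $p_1,p_2$ is farther from $\bar p_t$.
- If $\hat a_t$ is valid, let $p_{t+1}$ maximize $r(\cdot,\hat a_t)$ over $\mathcal P$, provided the resulting sample variance $V_{t+1}/(t+1)$ is at least $c(t+1)^{\alpha-1}$. If it is not, maximize over $\mathcal P\setminus TI(t)$ instead.

### 3.2. The Regret Bound

The first step records that CVP spreads out its prices.

**Proposition 1.** *Under CVP, $w_t^2=O(t^{\alpha-1})$ and the fallback price lies outside $TI(t)$. Moreover, there is a $\lambda>0$ such that $\|u\|_t^2\ge\lambda t^\alpha\|u\|^2$ for all $u\in\mathbb R^2$ and $t\ge2$.*

Call an adapted real sequence $(\xi_i)$ a *noise sequence* if $E[\xi_i\mid\mathcal F_{i-1}]=0$ and $E[\xi_i^2\mid\mathcal F_{i-1}]\le K$ for all $i$ and some constant $K$. The following least squares bound is the only probabilistic estimate in the proof.

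**Lemma 1.** *For every noise sequence there are random variables $Q_t\ge0$, $t\ge2$, with $E[Q_t]=O(\log t)$ and*

$$
\Big|\sum_{i=1}^t\xi_i\,x_i^\top u\Big|\le\sqrt{Q_t}\,\|u\|_t\qquad\text{for all }u\in\mathbb R^2.
$$

The central step extends this linear bound to the nonlinear score.

**Proposition 2.** *For every $R>0$ there are a constant $\kappa>0$ and random variables $Z_t\ge0$, $t\ge2$, with $E[Z_t^2]=O(\log t)$, such that*

$$
u^\top\ell_t(a^{(0)}+u)\le Z_t\|u\|_t-\kappa\|u\|_t^2 \tag{5}
$$

*simultaneously for all $\|u\|\le R$ at which the left side is defined.*

Take $R$ from (S), and put

$$
\Delta_t=\frac{Z_t}{\kappa\sqrt{\lambda t^\alpha}},\qquad\text{so that}\qquad E[\Delta_t^2]=O(t^{-\alpha}\log t). \tag{6}
$$

At distances from $a^{(0)}$ between $\Delta_t$ and $R$, inequality (5) says that the score points inward. This excludes solutions there and forces one closer in.

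**Proposition 3.** *If $\Delta_t<\rho$, then (3) has a solution within distance $\rho$ of $a^{(0)}$. Under (S), $\hat a_t$ is then valid and $\|\hat a_t-a^{(0)}\|\le\Delta_t$.*

We can now state the regret bound. The case $\alpha>1/2$ is Theorem 1 of DZ.

**Theorem 1.** *In the setting of Section 2, for every $\alpha\in(0,1)$,*

$$
\operatorname{Regret}(T,\mathrm{CVP})=O\big(T^\alpha+T^{1-\alpha}\log T\big).
$$

The proof compares $p_{t+1}$ with a permitted price close to $p_{\rm opt}$. This gives a constant $C$ such that, on every sample path,

$$
(p_{t+1}-p_{\rm opt})^2\le C\,(w_t^2+\Delta_t^2)\qquad(t\ge2). \tag{7}
$$

The two terms on the right produce the two terms of the theorem.

### 3.3. Discussion

**3.3.1. Discussion of the Bound.** Taking $\alpha=1/2+\delta$ recovers the rate $O(T^{1/2+\delta})$ of DZ, who ask whether the factor $T^\delta$ can be removed. Since $\alpha=1/2$ is now allowed, it can be replaced by a logarithm throughout their model class.

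**Corollary 1.** *With $\alpha=1/2$, $\operatorname{Regret}(T,\mathrm{CVP})=O(\sqrt T\log T)$.*

Strong consistency is not needed for Theorem 1, but it follows from the same estimates.

**Corollary 2.** *For every $\alpha\in(0,1)$ and $\eta>0$,*

$$
P(\Delta_n\ge\eta\text{ for some }n\ge t)=O(t^{-\alpha}\log t). \tag{8}
$$

*Consequently $\hat a_t\to a^{(0)}$ and $p_t\to p_{\rm opt}$ almost surely.*

**3.3.2. Generality of the Result.** Lemma 1 and Proposition 2 hold for any policy that starts with two fixed, distinct prices.

DZ use closeness of $\hat a_t$ to $a^{(0)}$ only for $t>T_\rho$, where $T_\rho$ is the last time at which (3) has no solution within distance $\rho$ of $a^{(0)}$. That formulation is covered too. Neither (8) nor the first assertion of Proposition 3 uses (S), and together they give $P(T_\rho\ge t)=O(t^{-\alpha}\log t)$. Decisions made at times $t\le T_\rho$ therefore add only $O(T^{1-\alpha}\log T)$ to the regret, whichever solutions they use.

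Some condition on the choice of solution is unavoidable.

**Proposition 4.** *There are a model satisfying the assumptions of DZ, and a rule for choosing among the solutions of (3) that violates (S), for which the regret of CVP grows linearly in $T$.*

## 4. Conclusions and Future Research

After a polynomial approximation of the weights, the analysis of CVP with a general link function needs only the second moment estimate used for least squares. This shortens the proof of the regret bound and extends it to all $\alpha\in(0,1)$.

Our constants depend on the approximating polynomial, and we have not tried to optimize them. We also leave open whether the logarithm in Corollary 1 can be removed.

## 5. Appendix

### 5.1. Proof of Proposition 1

By concavity of $t^\alpha$ and the bound on $c$, for $t\ge2$,

$$
w_t^2\le\tfrac32c\alpha t^{\alpha-1}\le\tfrac34c\alpha2^\alpha\le\tfrac14(p_1-p_2)^2 .
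$$

The fallback price is at distance at least $|p_1-p_2|/2$ from $\bar p_t$, so it lies outside $TI(t)$.

Thus in every period either $V_{t+1}\ge c(t+1)^\alpha$, or $p_{t+1}\notin TI(t)$ and

$$
V_{t+1}=V_t+\tfrac{t}{t+1}(p_{t+1}-\bar p_t)^2\ge V_t+c\big((t+1)^\alpha-t^\alpha\big).
$$

Since $V_2=(p_1-p_2)^2/2\ge c2^\alpha/2$, induction gives $V_t\ge ct^\alpha/2$. Finally,

$$
\|u\|_t^2=t(u_0+\bar p_tu_1)^2+V_tu_1^2,\qquad \|u\|^2\le(1+p_h)^2\big[(u_0+\bar p_tu_1)^2+u_1^2\big].
$$

So we may take $\lambda=\min\{1,c/2\}/(1+p_h)^2$. ∎

### 5.2. Proof of Lemma 1

The matrix $P_t$ is invertible for $t\ge2$, because $p_1\ne p_2$. Put $S_t=\sum_{i\le t}\xi_ix_i$ and $Q_t=S_t^\top P_t^{-1}S_t$. The stated inequality is then Cauchy–Schwarz.

Let $t\ge3$. Both $x_t$ and $P_t$ are $\mathcal F_{t-1}$-measurable, and $P_t^{-1}\preceq P_{t-1}^{-1}$. Also $P_{t-1}=P_t-x_tx_t^\top$ gives $x_t^\top P_t^{-1}x_t=1-\det P_{t-1}/\det P_t$. Using $1-y\le-\log y$, we get

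$$
E[Q_t\mid\mathcal F_{t-1}]\le S_{t-1}^\top P_t^{-1}S_{t-1}+Kx_t^\top P_t^{-1}x_t\le Q_{t-1}+K\log\frac{\det P_t}{\det P_{t-1}}. \tag{9}
$$

Take expectations and sum. Since $E[Q_2]<\infty$, $\det P_2=(p_1-p_2)^2$ and $\det P_t=tV_t\le t^2p_h^2$, we obtain $E[Q_t]=O(\log t)$. ∎

### 5.3. Proof of Proposition 2

Write $s_i=x_i^\top u$. For the vectors $u$ under consideration and $i\le t$, both $z_i$ and $z_i+s_i$ lie in the fixed interval $J=[0,\ a_0^{(0)}+R(1+p_h)]$. We have

$$
u^\top\ell_t(a^{(0)}+u)=\sum_{i=1}^tg(z_i+s_i)e_is_i-\sum_{i=1}^tg(z_i+s_i)\big(h(z_i+s_i)-h(z_i)\big)s_i. \tag{10}
$$

By the mean value theorem, the second sum is at least $2\kappa\|u\|_t^2$, where $2\kappa=(\min_Jg)(\min_J\dot h)>0$.

For the first sum, let $\varepsilon=\kappa/B$. By the Weierstrass theorem, the continuous function $\dot g$ is uniformly within $\varepsilon$ of a polynomial on $J$. Integrating, we can write $g=\varphi+f$, where $\varphi$ is a polynomial and $f$ is $\varepsilon$-Lipschitz on $J$. Let $m_i=E[\,|e_i|\mid\mathcal F_{i-1}]$, so that $\varepsilon m_i\le\kappa$ by (2). Then

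$$
g(z_i+s_i)e_is_i\le\big[\varphi(z_i+s_i)+f(z_i)\big]e_is_i+\varepsilon|e_i|s_i^2\le\xi_i(u)\,s_i+\kappa s_i^2, \tag{11}
$$

where

$$
\xi_i(u)=\big[\varphi(z_i+x_i^\top u)+f(z_i)\big]e_i+\varepsilon\big(|e_i|-m_i\big)x_i^\top u .
$$

This is a polynomial in $u$ of degree at most $N=\max\{1,\deg\varphi\}$, say

$$
\xi_i(u)=\sum_{j+k\le N}\xi_i^{jk}\,u_0^ju_1^k .
$$

Each $\xi_i^{jk}$ is a linear combination of $e_i$ and $|e_i|-m_i$. Its two coefficients are fixed continuous functions of $p_i$, so they are bounded and $\mathcal F_{i-1}$-measurable. Hence $(\xi_i^{jk})_i$ is a noise sequence, and it does not depend on $u$. With $Q_t^{jk}$ given by Lemma 1,

$$
\sum_{i=1}^t\xi_i(u)s_i=\sum_{j+k\le N}u_0^ju_1^k\sum_{i=1}^t\xi_i^{jk}x_i^\top u\le Z_t\|u\|_t,\qquad Z_t:=\sum_{j+k\le N}R^{j+k}\sqrt{Q_t^{jk}} .
$$

The number of terms in $Z_t$ is fixed, so $E[Z_t^2]=O(\log t)$. By (11), the first sum in (10) is at most $Z_t\|u\|_t+\kappa\|u\|_t^2$. This proves (5). ∎

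### 5.4. Proof of Proposition 3

If $\|u\|>\Delta_t$, then $\kappa\|u\|_t>Z_t$ by Proposition 1. Hence (5) gives

$$
u^\top\ell_t(a^{(0)}+u)<0\qquad\text{for }\Delta_t<\|u\|\le R, \tag{12}
$$

wherever $\ell_t$ is defined. Now $\ell_t$ is the gradient of

$$
a\mapsto\sum_{i=1}^t\int_{z_i}^{x_i^\top a}g(y)\big(d_i-h(y)\big)\,dy .
$$

Maximize this function over the closed ball $\|a-a^{(0)}\|\le\rho$. Since $\Delta_t<\rho\le R$, its outward derivative on the boundary is negative by (12). A maximizer is therefore interior, and it solves (3).

By (S), $\|\hat a_t-a^{(0)}\|\le R$. As $\ell_t(\hat a_t)=0$, (12) forces $\|\hat a_t-a^{(0)}\|\le\Delta_t<\rho$. The choice of $\rho$ makes $\hat a_t$ valid. ∎

### 5.5. Proof of Theorem 1

The ratio $(r(p_{\rm opt})-r(p))/(p-p_{\rm opt})^2$ extends to a positive continuous function on $\mathcal P$, with value $-r''(p_{\rm opt})/2$ at $p_{\rm opt}$. So there are $k_1,k_2>0$ with

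$$
k_1(p-p_{\rm opt})^2\le r(p_{\rm opt})-r(p)\le k_2(p-p_{\rm opt})^2\qquad(p\in\mathcal P). \tag{13}
$$

Since $h$ is $C^2$, there is also a constant $L$ with

$$
|\partial_pr(p,a)-r'(p)|\le L\|a-a^{(0)}\|\qquad(p\in\mathcal P,\ \|a-a^{(0)}\|\le\rho). \tag{14}
$$

We prove (7). Put $y=|p_{t+1}-p_{\rm opt}|$. If $\Delta_t\ge\rho$, then $y\le p_h\Delta_t/\rho$, which suffices.

Suppose $\Delta_t<\rho$. By Proposition 3, $p_{t+1}$ maximizes $r(\cdot,\hat a_t)$ over a set containing $\mathcal P\setminus TI(t)$. The latter set is nonempty by Proposition 1. It therefore contains a price $q$ with $|q-p_{\rm opt}|\le2w_t$, namely $p_{\rm opt}$ itself or an endpoint of $TI(t)$.

The function $F(p)=r(p,\hat a_t)-r(p)$ is $L\Delta_t$-Lipschitz, by (14) and Proposition 3. Using (13) and $r(p_{t+1},\hat a_t)\ge r(q,\hat a_t)$,

$$
\begin{aligned}
k_1y^2\le r(p_{\rm opt})-r(p_{t+1})&\le r(p_{\rm opt})-r(q)+F(p_{t+1})-F(q)\\
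&\le4k_2w_t^2+L\Delta_t(y+2w_t).
\end{aligned}
$$

Now (7) follows from $L\Delta_ty\le k_1y^2/2+L^2\Delta_t^2/(2k_1)$ and $2\Delta_tw_t\le\Delta_t^2+w_t^2$.

Combining (13), (7), (6) and Proposition 1,

$$
\operatorname{Regret}(T,\mathrm{CVP})=O\Big(1+\sum_{t=2}^{T-1}\big(t^{\alpha-1}+t^{-\alpha}\log t\big)\Big)=O\big(T^\alpha+T^{1-\alpha}\log T\big).\qquad∎
$$

### 5.6. Proof of Corollary 2

By (9), $Q_t-K\log\det P_t$ is a supermartingale. Optional stopping, applied to each $Q^{jk}$, gives $E[Z_\tau^2]\le C_1\log n$ for every stopping time $2\le\tau\le n$, with $C_1$ independent of $\tau$ and $n$. Stop when $Z$ first reaches a level $y>0$, or at time $n$ if that comes first. This yields

$$
P\Big(\max_{2\le i\le n}Z_i\ge y\Big)\le C_1y^{-2}\log n .
$$

Applying this on the blocks $[2^jt,2^{j+1}t]$ bounds the probability in (8) by

$$
\sum_{j\ge0}\frac{C_1\log(2^{j+1}t)}{\eta^2\kappa^2\lambda(2^jt)^\alpha}=O(t^{-\alpha}\log t).
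$$

Hence $\Delta_t\to0$ almost surely. Proposition 3 and (7) give the two limits. ∎

### 5.7. Proof of Proposition 4

Take standard normal noise, $v\equiv1$, $\mathcal P=[1,3]$, $p_1=1$, $p_2=3$, $c=1/2$ and $a^{(0)}=(4,-1)$. Choose $h\in C^2$ with $\dot h>0$ such that

$$
h(z)=z\quad(0\le z\le5),\qquad \dot h(z)=e^{-z^2}+e^{-z}\sin^2(\pi z)\quad(z\ge6).
$$

Then $p_{\rm opt}=2$, and $H=\sup h$ is finite. Use a rule that chooses a solution with $a_1>0$ whenever one exists.

Since $V_3\ge V_2=2>c3^\alpha$, the taboo interval does not affect $p_3$. If $(d_1,d_2)$ is close to $(3,1)$, then $\hat a_2$ is unique and close to $a^{(0)}$. In that case $p_3=\mu_1p_1+\mu_2p_2$ with $\mu_1+\mu_2=1$ and $\mu_j\in[0.4,0.6]$.

Generate the demands at prices $p_1$ and $p_2$ from two independent i.i.d. sequences, whose means are $3$ and $1$. With positive probability, all of the following hold:

- $(d_1,d_2)$ is as close to $(3,1)$ as just required;
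- $H<d_3<H+0.1$;
- all running means of both sequences are at most $4$.

Here we use that a random walk with negative drift stays nonpositive forever with positive probability.

Work on this event. Suppose that up to time $t\ge3$ all prices other than $p_3$ lie in $\{p_1,p_2\}$. Let $p_j$ have been used $n_j$ times, with average demand $\bar d_j$. Put $y_i=x_i^\top a$, so that $y_3=\mu_1y_1+\mu_2y_2$. Equation (3) becomes

$$
n_j\dot h(y_j)\big(h(y_j)-\bar d_j\big)=\mu_j\dot h(y_3)\big(d_3-h(y_3)\big),\qquad j=1,2. \tag{15}
$$

For a large integer $m$, consider the square $y_1\in[m,m+\frac14]$, $y_2\in[m+1,m+\frac54]$. On it, $y_3\in[m+0.4,m+0.85]$. The right side of (15) thus lies between $\delta e^{-m}$ and $0.1e^{-m}$, for some $\delta>0$ independent of $m$.

At the lower endpoint for $y_j$, the left side is at most $n_j(H-\bar d_j)e^{-m^2}<\delta e^{-m}$. At the upper endpoint it is at least $\frac12e^{-m-5/4}>0.1e^{-m}$.

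The Poincaré–Miranda theorem states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if, for $j=1,2$, its $j$th component is negative on the side where $y_j$ is smallest and positive on the opposite side. So (15) has a solution in the square. It satisfies $y_2>y_1$, that is, $a_1>0$.

The chosen estimate is therefore not valid, and $p_{t+1}\in\{p_1,p_2\}$. By induction this holds for all $t\ge3$. Each such period loses $r(2)-r(1)=r(2)-r(3)=1$, so the regret grows linearly. By Theorem 1, the rule violates (S). ∎
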